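# Randomized Incremental Construction of 3-D convex hulls with conflict graphs: a heavy tail on every input in general position

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized incremental construction (*RIC*) of Clarkson and Shor computes three-dimensional convex hulls and planar Delaunay triangulations with $O(n\log n)$ **expected** work. Quicksort, its one-dimensional case, meets the same bound with high probability. For trapezoidal maps, Sen designed an input on which the conflict-graph algorithm does not.

We show that for convex hulls no input has to be designed. On **every** set of $n$ points in general position in $\mathbb R^3$, and for every fixed $\gamma>0$, the conflict-graph algorithm does $\Omega(n\log^{3/2}n/\log\log n)$ work with probability at least $n^{-\gamma}$. This is tight: on some inputs the work is $O(n\log^{3/2}n/\log\log n)$ with high probability. The lower bound also holds for planar Delaunay triangulation whenever a constant fraction of the quadruples are not in convex position, and it can fail without that assumption. On uniformly random points in a square it increases to $\Omega(n(\log n/\log\log n)^2)$, and there it also applies to the algorithm based on edge flips. The main tool is an Erdős–Szekeres theorem in which one polygon looks convex from many viewpoints.

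## 1 Introduction

In randomized incremental construction, or *RIC*, the objects of a set $S$ are inserted in a uniformly random order and the structure they define is updated after each insertion. Clarkson and Shor [4] organize the updates through a *conflict graph*. For a convex hull, this graph joins each facet of the current hull to the uninserted points that see it. In three dimensions the expected number of edges ever created is $O(n\log n)$, and the same holds for planar Delaunay triangulations.

Much less is known about the tail. Quicksort exceeds its expected cost by a constant factor with probability only $n^{-\Omega(\log\log n)}$ [11]. Guibas, Knuth and Sharir [9] asked for tail estimates for incremental Delaunay triangulation. Estimates were later obtained for the size of the history [3], and for segment intersection when there are many intersections [12]. Sen [15] approached the general question through Freedman's inequality. He also constructed a set of segments whose trapezoidal map costs $\Omega(n\log n\log\log n)$ with inverse polynomial probability.

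Such a construction leaves open the possibility that heavy tails come from contrived inputs, and that on ordinary inputs *RIC* behaves like quicksort. We rule this out for convex hulls and determine the best that any input can do. In the following summary, points are in general position, $\gamma>0$ is any constant, and $n$ is large.

> (i) For every input in $\mathbb R^d$, with $d\ge3$ fixed, the conflict-graph convex hull algorithm does $\Omega(n\log^{3/2}n/\log\log n)$ work with probability at least $n^{-\gamma}$. It exceeds any constant multiple of $n\log n$ with probability $n^{-o(1)}$ (Theorem 9 and Corollary 10).
>
> (ii) The same holds for the Delaunay triangulation of every planar set in which a constant fraction of the quadruples are not in convex position (Theorem 11).
>
> (iii) For evenly spread planar sets, which include almost all uniform samples from a square, the bound becomes $\Omega(n(\log n/\log\log n)^2)$. It then also holds for point location in the flip algorithm of [9] (Theorem 12).
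>
> (iv) The order $n\log^{3/2}n/\log\log n$ is best possible in (i) for $d=3$, and in (ii) when the constant fraction is small. Moreover, some planar sets in convex position have Delaunay work $O(n\log n)$ with high probability (Theorem 13).

**Remark.** By *work* we mean the number of edges created in the conflict graph. This is also the number of conflicts visited if each new point is located by finding all the nodes it conflicts with in a history graph [1]. Variants that keep only one conflict per point can be cheaper, and apart from (iii) we make no claim about them.

### 1.1 Main techniques and organization

Suppose we may use an event of probability $e^{-s}$. We spend it on the beginning of the insertion order. First come $g$ points that look like a convex polygon from some region. Then come $t$ points of that region, each of which replaces all the facets joining its predecessor to a fixed part of the polygon. This creates about $gt$ facets, and we arrange that each has $\Omega(n)$ conflicts. The polygon has probability $e^{-O(g^2)}$ and the $t$ points have probability $e^{-O(t\log(gt))}$. So we can afford $g\approx\sqrt s$ and $t\approx s/\log s$, which explains the exponent $3/2$.

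The difficulty is that the polygon supplied by the Erdős–Szekeres theorem depends on the viewpoint. A pigeonhole argument gives a polygon that serves a $2^{-O(g)}$ fraction of the viewpoints. That allows only $gt=O(s)$, which is useless when $s=O(\log n)$. Lemma 8 raises the fraction to $g^{-O(1)}$, by means of a random tree of simplicial partitions.

Section 2 collects the tools, and Section 3 studies the expensive prefixes. Section 4 treats convex hulls and Section 5 treats Delaunay triangulations. The last section proves the upper bounds.

## 2 Basic Tools

Logarithms are natural unless a base is shown. A set in $\mathbb R^d$ is in *general position* if no $d+1$ of its points lie on a hyperplane. For Delaunay triangulations we also require that no four points lie on a circle.

We follow the notation of [15]. For convex hulls, a *configuration* $\sigma$ is an open halfspace whose boundary passes through $d$ points of $S$. For Delaunay triangulations it is an open disc whose boundary passes through three points, or an open halfplane whose boundary passes through two. These points *define* $\sigma$. The points of $S$ inside $\sigma$ *conflict* with it, and $\ell(\sigma)$ is their number. For $R\subseteq S$, let $\Pi^0(R)$ be the set of configurations that are defined by points of $R$ and have no conflict in $R$.

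Let $x_1,\dots,x_n$ be the random order and $R_k=\{x_1,\dots,x_k\}$. Put
$$L_k=\sum_{\sigma\in\Pi^0(R_k)}\ell(\sigma),\qquad T_k=\sum_{\substack{\sigma\in\Pi^0(R_k)\\ x_k\text{ defines }\sigma}}\ell(\sigma),\qquad T=\sum_{k=1}^nT_k .$$
Thus $T$ is the work. If $|\Pi^0(R)|=O(|R|)$ for all $R$, then $\mathbb E[L_k]=O(n)$ for all $k$ [4].

We use three known geometric results.

**Theorem 1 (Erdős and Szekeres [5]).** *Among any $4^m$ points in general position in the plane, some $m$ are in convex position.*

**Theorem 2 (Matoušek [10]).** *Let $r\ge2$ and $q\ge4$ be integers. Any $rq$ points in general position in $\mathbb R^3$ can be partitioned into classes of at least $q$ and fewer than $2q$ points, each contained in an open simplex, so that every plane meets $O(r^{2/3})$ of the simplices.*

There are more than $r/2$ classes. By clipping and slightly shrinking each simplex, we replace it with a compact convex polytope that has $O(1)$ vertices and still contains its class. We call this polytope the *cell* of the class, and we call the whole structure an *$r$-partition*.

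**Theorem 3 (Fox, Pach and Suk [6, Theorem 1.1]).** *Let $P_1,\dots,P_k\subset\mathbb R^d$ be finite, and let $E\subseteq P_1\times\dots\times P_k$ be defined by a Boolean combination of polynomial inequalities. If $|E|\ge\varepsilon\prod_i|P_i|$, then there are subsets $P_i'\subseteq P_i$ with $|P_i'|\ge c|P_i|$ and $P_1'\times\dots\times P_k'\subseteq E$. Here $c>0$ depends only on $\varepsilon$, $k$, $d$, and the number and degrees of the polynomials.*

The $P_i$ may coincide, since an extra coordinate can be used to tell them apart. In our applications every tuple of $E$ consists of distinct points, so the $P_i'$ are pairwise disjoint.

For the upper bounds we run the insertions backwards, as in [12, 15]. The next lemma is a form of an inequality of Freedman [7]. Its short proof is in the Appendix.

**Lemma 4.** *Suppose each configuration is defined by at most three points. For all $\lambda,M,\mu,\theta>0$,*
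$$\Pr\Big[\,T\ge\lambda,\ \ \max_kT_k\le M,\ \ \sum_k\frac{3L_k}{k}\le\mu\,\Big]\le\exp\Big(\frac{e^\theta\mu-\theta\lambda}{M}\Big).$$

## 3 Fans

For points of $\mathbb R^3$ write $[p_1,p_2,p_3,p_4]=\det(p_2-p_1,\,p_3-p_1,\,p_4-p_1)$. This function is alternating, and it is affine in each argument. Given a sequence $b_0,\dots,b_h$ and a point $a$, put
$$\sigma_i(a)=\{x:[a,b_{i-1},b_i,x]>0\},\qquad 1\le i\le h .$$
The sequence is *convex from $a$* if $[a,b_{i-1},b_i,b_j]<0$ for all $i$ and all $j\notin\{i-1,i\}$. In that case the triangles $ab_{i-1}b_i$ are consecutive facets around the vertex $a$ of $\operatorname{conv}\{a,b_0,\dots,b_h\}$.

A *$(g,t)$-fan* is a sequence of distinct points $b_0,\dots,b_g,a_1,\dots,a_t$ such that, for all $i$ and $j$, the halfspace $\sigma_i(a_j)$ contains none of $b_0,\dots,b_g,a_1,\dots,a_j$. The $b_i$ form its *base* and the $a_j$ are its *apexes*. If the insertion order begins with a fan, then all $gt$ configurations $\sigma_i(a_j)$ are created.

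**Lemma 5.** *Let $g\ge1$ and $t\ge2$. Let $b_0,\dots,b_{3g}$ be convex from every point of a set $A$ of $t^3$ further points, all points together being in general position. Then there is a $(g,t)$-fan whose base is one of the sequences $b_{(m-1)g},\dots,b_{mg}$, $m=1,2,3$, and whose apexes lie in $A$.*

**Proof:** Write $a<_ia'$ if $a'\in\sigma_i(a)$. This is a linear order on $A$. Indeed, for any $j\notin\{i-1,i\}$ the set $A$ lies strictly on one side of the plane $b_{i-1}b_ib_j$. Projecting along the line $b_{i-1}b_i$ therefore turns $A$ into a set of vectors in an open halfplane, and $<_i$ is their angular order.

Fix distinct $a,a'\in A$. The outer normals of the facets $ab_{i-1}b_i$ span consecutive extreme rays of the normal cone at $a$. A cross-section of this cone is a convex polygon, so the inner product with $a'-a$ changes sign at most twice as we go around it. Hence the outcome of comparing $a$ with $a'$ under $<_i$ changes at most twice as $i$ runs from $1$ to $3g$.

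Split the indices into three consecutive blocks of length $g$. Let $\prec_m$ be the partial order obtained by intersecting the orders $<_i$ of block $m$. By the previous paragraph, any two points of $A$ are comparable in at least one $\prec_m$.

Label each point with three numbers, the lengths of the longest $\prec_1$-, $\prec_2$- and $\prec_3$-chains ending at it. Distinct points get distinct labels. Since $|A|>(t-1)^3$, there is a chain $a_1\prec_m\dots\prec_ma_t$ for some $m$. For $i$ in block $m$ and $j'<j$ we have $a_{j'}<_ia_j$, and so $a_{j'}\notin\sigma_i(a_j)$. This is the required fan. $\Box$

The next lemma converts existence into probability.

**Lemma 6.** *Let $B,A_1,\dots,A_m$ be disjoint subsets of $S$, each with at least $cn$ points, and let $N,N'\le cn$. Let $\mathcal F$ be a family of $(g,t)$-fans, each with its base in $B$ and its apexes in a single $A_i$. Suppose that every choice of $N$ points of $B$ and $N'$ points of each $A_i$ contains a fan of $\mathcal F$. Then the insertion order begins with a fan of $\mathcal F$ with probability at least $(c/N)^{g+1}(c/N')^t$.*

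**Proof:** Choose the subsets independently and uniformly at random. They contain a given fan with probability at most $(N/(cn))^{g+1}(N'/(cn))^t$, and they always contain some fan. Hence $|\mathcal F|\ge(cn/N)^{g+1}(cn/N')^t$. Each fan is a prefix of the insertion order with probability at least $n^{-(g+1+t)}$, and these events are disjoint. $\Box$

## 4 Application to convex hulls

We first observe that four random classes usually have a well-defined orientation. Counting arguments of this kind appear in [2, 6, 14].

**Lemma 7.** *Take $r$-partitions of four disjoint sets in $\mathbb R^3$ whose union is in general position. Choose a class $Y_i$ from each, independently and uniformly. With probability at least $1-C_0r^{-1/3}$, the sign of $[y_1,y_2,y_3,y_4]$ is the same for all choices of $y_i\in Y_i$. Here $C_0\ge1$ is an absolute constant.*

**Proof:** The determinant does not vanish on $Y_1\times\dots\times Y_4$. If it takes both signs there, then it takes both signs on tuples of vertices of the four cells, because it is affine in each argument.

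Pass from a positive vertex tuple to a negative one by changing one entry at a time. Consider the first change that makes the value nonpositive, and say it is in entry $i$. The other three vertices then span a plane, and this plane meets the $i$-th cell.

Once $i$ and the other three cells are fixed, there are $O(1)$ such planes. Each meets $O(r^{2/3})$ of the more than $r/2$ candidates for the $i$-th cell. Summing over $i$ gives the bound. $\Box$

The following lemma is the main step.

**Lemma 8.** *There is an absolute integer constant $C$ with the following property. Let $h\ge3$ and $t\ge2$. Let $A,B\subset\mathbb R^3$ be disjoint sets whose union is in general position, with $|B|\ge2^{Ch}$ and $|A|\ge h^Ct^3$. Then some sequence $b_0,\dots,b_h$ of points of $B$ is convex from each of $t^3$ points of $A$.*

**Proof:** Let $K$ be the least integer with $K^K\ge4^{h+2}$. Then $K\le h+2$ and $K^K\le eK(K-1)^{K-1}=2^{O(h)}$. Put $r=\lceil(2C_0K^4)^3\rceil$. Since $r=K^{O(1)}$, we have $4(Kr)^K=2^{O(h)}$ and $r=h^{O(1)}$. For large $C$ we may therefore discard points until $|B|=4(Kr)^K$ and $|A|=rt^3$.

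*A random tree.* Take the complete $K$-ary tree of depth $K$. We give each node $v$ of depth $j$ a set $B_v$ of $4(Kr)^{K-j}$ points, starting with $B$ at the root. At an internal node $v$, split $B_v$ into $K$ equal parts, one for each child, and take an $r$-partition of every part. Each child picks a uniformly random class from its own part, and keeps $4(Kr)^{K-j-1}$ points of that class.

Also let $A'$ be a uniformly random class of an $r$-partition of $A$, so that $|A'|\ge t^3$. The random choices use independent randomness, and all other choices follow a fixed rule.

*Good leaves.* Fix a leaf and its path from the root. A *side node* is a node off this path whose parent is on it. There are fewer than $K^2$ side nodes.

Let $v_2,v_3$ be distinct side nodes with $v_2$ at least as deep as $v_3$, and let $v_1$ be the sibling of $v_2$ on the path. The pair $(v_2,v_3)$ *passes* if the determinant has constant sign on
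$$A'\times B_{v_1}\times B_{v_2}\times B_{v_3}.$$
The leaf is *good* if all such pairs pass.

Condition on the sets of the path nodes from the root down to the parent of $v_2$. This fixes the partitions from which $v_1,v_2,v_3$ choose, and these are partitions of disjoint sets. None of the three nodes is among those conditioned on, so their choices and the choice of $A'$ are still independent and uniform. By Lemma 7 the pair fails with probability at most $C_0r^{-1/3}\le1/(2K^4)$.

Each leaf is therefore good with probability at least $1/2$. Fix an outcome with at least $K^K/2$ good leaves, and form a set $X$ by taking one point from each of them. Then $|X|\ge2\cdot4^{h+1}$.

*Every triple of $X$ has the same orientation from all of $A'$.* Take three points of $X$, and let $w$ be the deepest of the pairwise lowest common ancestors of their leaves. Two of the points, say $p_1$ and $p_2$, come from different children $v_1,v_2$ of $w$. By the choice of $w$, the third point $p_3$ comes from neither of these children. So $p_3\in B_{v_3}$, where $v_3\ne v_2$ is a side node of the leaf of $p_1$ that is no deeper than $v_2$. That leaf is good, so the sign of $[a,p_1,p_2,p_3]$ is the same for all $a\in A'$.

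*The polygon.* Fix $a\in A'$ and a plane through $a$ that avoids $X$. At least $4^{h+1}$ points of $X$ lie on one side of it. Project these points from $a$ onto a parallel plane on that side. By Theorem 1, some $h+1$ of the images are in convex position. Listed around their polygon in the appropriate direction, the corresponding points form a sequence that is convex from $a$. This property depends only on the signs of $[a,p_1,p_2,p_3]$ for triples of $X$. Hence the sequence is convex from every point of $A'$. $\Box$

**Theorem 9.** *For each $d\ge3$ there are constants $c,s_0>0$ with the following property. For every set of $n$ points in general position in $\mathbb R^d$ and every $s$ with $s_0\le s\le\log^2n$, the work of the conflict-graph convex hull algorithm satisfies*
$$\Pr\Big[\,T\ge c\,n\,\frac{s^{3/2}}{\log s}\,\Big]\ge e^{-s}.$$

**Proof:** A large $s_0$ forces $n$ to be large. First let $d=3$.

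*Large conflict lists.* Five distinct points of $S$ have an affine dependence that is unique up to scaling. Its coefficients are, up to sign, the determinants of the five quadruples. None is zero, so three of them have the same sign.

Let $E\subseteq S^5$ consist of the tuples $(a,b,z_1,z_2,z_3)$ of distinct points in which the last three coefficients have the same sign. At least a tenth of the orderings of any five points belong to $E$. By Theorem 3 there are disjoint sets $A,B,Z_1,Z_2,Z_3$ whose product lies in $E$, each with at least $c_1n$ points. Here $c_1>0$ is an absolute constant.

Let $\sigma=\{f>0\}$, with $f$ affine, be a configuration defined by $a\in A$ and $b,b'\in B$. By general position, $f$ does not vanish on any $Z_i$. Applying $f$ to the dependence of $(a,b,z_1,z_2,z_3)$ gives $\sum_i\alpha_if(z_i)=0$ with all $\alpha_i>0$. So $f$ cannot be negative at a point of each $Z_i$. Hence $\sigma$ contains one of the $Z_i$ entirely, and
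$$\ell(\sigma)\ge c_1n. \tag{1}$$

*A likely fan.* For a small constant $\varepsilon>0$ put
$$g=\lfloor\varepsilon\sqrt s\rfloor,\qquad t=\lfloor\varepsilon s/\log s\rfloor,\qquad N=2^{3Cg},\qquad N'=(3g)^Ct^3 .$$
We choose $s_0$ after $\varepsilon$, so that $g\ge1$ and $t\ge2$. Since $s\le\log^2n$, we have $N,N'\le\sqrt n\le c_1n$.

By Lemma 8 with $h=3g$, followed by Lemma 5, any $N$ points of $B$ and $N'$ points of $A$ contain a $(g,t)$-fan with its base in $B$ and its apexes in $A$. By Lemma 6, the order begins with such a fan with probability at least
$$\exp\big(-O(g^2+t\log s)\big)=\exp(-O(\varepsilon s))\ge e^{-s}.$$
When it does, (1) gives $T\ge c_1n\,gt=\Omega(ns^{3/2}/\log s)$.

*Higher dimensions.* Condition on the set $V$ of the first $d-3$ points. Represent each point $p$ by the vector $(1,p)$, and pass to the four-dimensional quotient by the span of $V$. Any four of the remaining vectors are linearly independent there.

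Choose a linear form that is positive on at least half of them, and rescale those vectors so that the form equals $1$. This gives a set $S'$ of at least $n/3$ points in general position in an affine three-space. A configuration of $S'$ corresponds to a configuration of $S$ that is defined by the same three points together with $V$, and that has the same conflicts within $S'$. The argument above now applies to $S'$ and the next $g+1+t$ insertions, with $c_1/3$ in place of $c_1$. $\Box$

Taking $s=\gamma\log n$, and then taking $s$ to be a large multiple of $(\log n\log\log n)^{2/3}$, we obtain the following.

**Corollary 10.** *Fix $d\ge3$ and $\beta,\gamma>0$. For large $n$ and every set of $n$ points in general position in $\mathbb R^d$, the work is $\Omega(n\log^{3/2}n/\log\log n)$ with probability at least $n^{-\gamma}$. Moreover,*
$$\Pr[\,T\ge\beta n\log n\,]\ge\exp\big(-O((\log n\log\log n)^{2/3})\big)=n^{-o(1)}.$$

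### 4.1 Comparison with earlier bounds

The closest earlier result is the lower bound of Sen [15, Section 6]. We take from it the mechanism in which successive record insertions each rebuild many configurations with long conflict lists. Fans themselves resemble the familiar insertion orders that make incremental Delaunay triangulation quadratic. In both cases the pattern is built into the input. Theorem 9 finds it, with a guaranteed probability, inside an arbitrary input. Sen's result concerns trapezoidal maps, which we do not consider.

Gudmundsson and Seybold [8] state high probability $O(n\log n)$ bounds for building search DAGs in which each point follows a single path. That cost differs from $T$, and we do not use their results. Theorem 12 below shows that no such bound holds for the Delaunay DAG that records every flip.

## 5 Incremental Delaunay Triangulation

Lift each point $p$ of the plane to $\hat p=(p,|p|^2)$. Discs then correspond to lower halfspaces. Theorem 9 does not apply directly, since the fan it finds may lie on the upper hull.

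**Theorem 11.** *For each $\delta>0$ there are constants $c,s_0>0$ with the following property. Let $S$ be a planar set of $n$ points in general position, in which at least $\delta\binom n4$ quadruples are not in convex position. For $s_0\le s\le\log^2n$, the work of the conflict-graph Delaunay algorithm satisfies*
$$\Pr\Big[\,T\ge c\,n\,\frac{s^{3/2}}{\log s}\,\Big]\ge e^{-s}.$$

**Proof:** All constants may depend on $\delta$. By Theorem 3 there are disjoint sets $B,A_1,A_2,A_3$ of size $\Omega(n)$ such that every point of $B$ is interior to every triangle with one vertex in each $A_m$.

*Large conflict lists.* We use a crossing argument of the kind introduced in [13]. Do the following for $m=1,2,3$ in turn. Let $E\subseteq A_m\times B\times A_m\times B$ consist of the tuples $(a,b,p,q)$ of distinct points such that the segments $ab$ and $pq$ cross, and $\hat p\hat q$ passes below $\hat a\hat b$. Since $K_{3,3}$ is not planar, any three points of $A_m$ and three points of $B$ contain such a tuple. So $E$ has density at least $1/36-o(1)$.

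Theorem 3 gives four sets of size $\Omega(n)$ whose product lies in $E$. Replace $A_m$ and $B$ by the first two, and call the other two $P_m$ and $Q_m$.

Now let $a\in A_m$ and $b\in B$. For every $(p,q)\in P_m\times Q_m$, a nonvertical plane through $\hat a$ and $\hat b$ has $\hat p$ or $\hat q$ strictly below it. Hence every circle through $a$ and $b$ encloses all of $P_m$ or all of $Q_m$. In either case it encloses $\Omega(n)$ points.

*A fan on the lower hull.* Any $4^{9g}$ points of $B$ contain a convex $9g$-gon. Say that an edge of it *faces* $A_m$ if all of $A_m$ lies in the open outer halfplane of the edge. Every edge faces some $A_m$. Otherwise a triangle with one vertex in each $A_m$ would lie in the closed inner halfplane, and the endpoints of the edge could not be interior to it.

An edge faces $A_m$ exactly when its outer normal $u$ satisfies $\langle u,a-b\rangle>0$ for all $a\in A_m$ and all vertices $b$. These directions form an arc within an open half-circle, so the edges facing $A_m$ form a path. For some $m$ we thus obtain a path $b_0,\dots,b_{3g}$ whose edges all face $A_m$.

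Let $a\in A_m$ and $i<j<k$. The whole path is visible from $a$, so the ray from $a$ through $b_j$ meets the chord $b_ib_k$ after passing $b_j$. Therefore $b_j$ is interior to the triangle $ab_ib_k$, and $\hat b_j$ is below the plane $\hat a\hat b_i\hat b_k$. Equivalently, $\hat b_k$ is above the plane $\hat a\hat b_i\hat b_j$, and $\hat b_i$ is above the plane $\hat a\hat b_j\hat b_k$. So each plane $\hat a\hat b_{i-1}\hat b_i$ has all the other lifted points of the path above it.

The planar triangles $ab_{i-1}b_i$ have the same orientation for all $a\in A_m$ and all $i$. After reversing the path if necessary, every $\sigma_i(\hat a)$ is therefore a lower halfspace, and the lifted path is convex from every $\hat a$. Lemma 5 now finds the apexes of a fan among any $t^3$ points of $A_m$. The configurations of this fan are discs, each with $\Omega(n)$ conflicts.

Apply Lemma 6 to these fans, with $N=4^{9g}$ and $N'=t^3$. Choosing $g$ and $t$ as in Theorem 9 completes the proof. $\Box$

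We next consider the flip algorithm of [9]. It splits the triangle containing the new point, and then repeatedly flips edges opposite that point. As usual, the vertices of the initial enclosing triangle are taken to lie outside all circles spanned by $S$.

Let $T'$ count the pairs consisting of a triangle created at some time, even temporarily, and a point inside it that is uninserted at that time. This is the point location cost, whether the points are redistributed at each flip or traced later through the history of flips.

Call a set of $n$ points in the unit square *evenly spread* if every disc of radius $\rho\ge n^{-1/4}$ inside the square contains at least $\rho^2n$ of them. Independent uniform points are evenly spread with probability $1-o(1)$ (see the Appendix).

**Theorem 12.** *There are constants $c,s_0>0$ such that, for every evenly spread set of $n$ points in general position and $s_0\le s\le n^c$,*
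$$\Pr\big[\min(T,T')\ge c\,n\,(s/\log s)^2\big]\ge e^{-s}.$$

**Proof:** Rescale the square to $[-2,2]^2$, and let $t$ be a large integer. Put $\xi_i=i/t^3$ and $\rho_j=3/2-j/(2t)$, and consider the positions
$$b_i=(\xi_i,0)\quad(0\le i\le t),\qquad a_j=\big((-1)^j\rho_j,\ \rho_j\big)\quad(1\le j\le t).$$
For $p=(x,y)$ with $y>0$, let $D_i(p)=\big(y^2+(x-\xi_{i-1})(x-\xi_i)\big)/y$. Such a point is inside the circle $a_jb_{i-1}b_i$ exactly when $D_i(p)<D_i(a_j)$.

The values $D_i(a_j)=2\rho_j+O(t^{-2})$ strictly decrease with $j$. So this circle has the earlier apexes outside and the later apexes inside. The other base points are outside as well, because they are collinear with $b_{i-1}$ and $b_i$.

Let $U$ be the disc of radius $1/10$ about $(0,1/2)$. It lies inside every circle $a_jb_{i-1}b_i$ and inside every triangle $a_{j-1}a_jb_i$, with a margin independent of $t$.

All these containments and non-containments survive if each position is moved by at most $t^{-13}$. Indeed, the relevant orientation and in-circle determinants are nonzero. They are integer polynomials of degree at most four, evaluated at bounded multiples of $1/(2t^3)$. So their absolute values are $\Omega(t^{-12})$, while they change by $O(t^{-13})$. The triangles $a_jb_{i-1}b_i$ have area $\Omega(t^{-3})$ and bounded circumradius, so their circumcentres move by $o(1)$.

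Take $t=\lfloor\varepsilon s/\log s\rfloor$. For small $c$, the disjoint discs of radius $t^{-13}$ about the $2t+1$ positions each contain $\Omega(nt^{-26})$ points of $S$. The first $2t+1$ insertions fall in these discs, in the order $b_0,\dots,b_t,a_1,\dots,a_t$, with probability $e^{-O(t\log t)}$. This is at least $e^{-s}$ for small $\varepsilon$.

Suppose this happens, and name the inserted points after their positions. All $t^2$ Delaunay triangles $a_jb_{i-1}b_i$ are created, and each conflicts with the $\Omega(n)$ points in $U$. Hence $T=\Omega(nt^2)$.

Now let $j\ge2$ and $0<i<t$. Just before $a_j$ is inserted, both triangles at the edge $a_{j-1}b_i$ conflict with $a_j$, so this edge must be removed. The algorithm removes an edge only when it is opposite the new point in a current triangle. Thus the triangle $a_{j-1}a_jb_i$ is created, and it contains $U$. Hence $T'=\Omega(nt^2)$. $\Box$

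## 6 Can we improve the lower bounds

We show that Theorem 9 for $d=3$ and Theorem 11 for small $\delta$ are tight throughout the range $\log n\le s\le\log^2n$. We also show that the assumption on quadruples in Theorem 11 cannot be dropped.

**Theorem 13.** *For all large $n$ there are planar sets $S_1,S_2$ of $n$ points in general position such that the following hold for every $s\ge\log n$, with absolute constants.*

*(i) A constant fraction of the quadruples of $S_1$ are not in convex position. The Delaunay work of $S_1$ and the convex hull work of its lifting to $\mathbb R^3$ are both $O(ns^{3/2}/\log s)$ with probability at least $1-e^{-s}$.*

*(ii) The set $S_2$ is in convex position, and its Delaunay work is $O(ns)$ with probability at least $1-e^{-s}$.*

**The two inputs**

Let $H=\lceil\log_2n\rceil$. We place $2^H$ points at the leaves of a complete binary tree, and identify each node with the set of points below it. Both constructions have the following properties.

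> (a) A circle through three points of a node $v$ has all the points not in $v$ outside it.
>
> (b) Let $b,b'$ lie in one child $u$ of a node, and let $a$ lie in the other child. A further point of $u$ is inside the circle $abb'$ if and only if it is on the same side of the line $bb'$ as $a$.

Suppose two sets in general position have these properties. Move them far apart, in a direction parallel to no line spanned by either set, and make them the children of a new root. Property (a) holds because their own circles have fixed radii. Property (b) holds because the disc through $a,b,b'$ tends to the halfplane bounded by $bb'$ on the side of $a$. All the conditions are open, so a small perturbation restores general position.

For $S_1$ we use two translates of the previous set, as in the cups and caps construction of [5]. The second lies to the right of the first. The direction of translation is so steep that every slope between the copies exceeds every slope within a copy.

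For $S_2$ we build a concave chain whose angles with the horizontal lie in $(-\eta,\eta)$. We do this by induction on $H$, for all $0<\eta<1$. Take two copies of the previous chain for $\eta/4$. Rotate the left copy by $\eta/2$ and the right copy by $-\eta/2$, and move them far apart horizontally.

In both cases we finally keep any $n$ of the $2^H<2n$ points.

For $S_1$ we admit a third kind of configuration, the exterior of a circle through three points. These correspond to the upper facets of the lifting, so the resulting $T$ bounds both quantities in (i). For $S_2$ we use only discs and halfplanes.

For $|R|\ge3$, the empty discs and halfplanes together number $2|R|-2$, and the empty discs and exteriors together number $2|R|-4$. Hence $|\Pi^0(R)|\le4|R|$. Both counts grow with $R$, so an insertion destroys at most twice as many configurations as it creates.

**Bounding one step**

Let $\kappa(R)$ be the largest size of a subset of $R$ in convex position.

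**Lemma 14.** *Let $x\in R$.*

*(i) If $R\subseteq S_1$, then $x$ defines $O(\kappa(R)\log n)$ configurations of $\Pi^0(R)$, and they have $O(\kappa(R)\,n)$ conflicts in total.*

*(ii) If $R\subseteq S_2$, the corresponding bounds are $O(\log n)$ and $O(n)$. Moreover, $\Pi^0(R)$ has $O(n\log(2|R|))$ conflicts in total.*

**Proof:** The point $x$ defines at most two empty halfplanes. Assign each empty disc or exterior to the lowest common ancestor $v$ of its three defining points. Two of these points, $b$ and $b'$, lie in one child $u$ of $v$, and the third point $a$ lies in the other. By (b), $bb'$ is an edge of the convex hull of $R\cap u$. By (a), a disc assigned to a node of height $j$ has at most $2^j$ conflicts. Note that $\sum_{j\le H}2^j<4n$.

(i) Fix an ancestor $v$ of $x$. If $x=a$, there are at most $\kappa(R)$ choices for $bb'$. Otherwise $bb'$ is one of at most two hull edges at $x$, and its lifting lies in at most two facets. So $O(\kappa(R))$ configurations defined by $x$ are assigned to $v$. Summing over $v$ bounds their number, and also the conflicts of the discs.

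By (a), an empty exterior assigned to $v$ forces $R\subseteq v$. So exteriors are assigned only to the lowest common ancestor of $R$, and they add $O(\kappa(R)\,n)$ conflicts.

(ii) The point $a$ is below the line $bb'$, and so is every point of $u$ that is not between $b$ and $b'$. By (b), the disc is empty only if $b$ and $b'$ are the first and last points of $R\cap u$. At most one Delaunay triangle has this edge and lies below it. So at most two discs are assigned to each node, which gives the first two bounds.

Discs are assigned only to the $|R|-1$ nodes both of whose children meet $R$. Those of depth at most $\log_2|R|$ have total size $O(n\log(2|R|))$. Each deeper one has size at most $2n/|R|$. Finally, by convex position each point conflicts with at most one empty halfplane. $\Box$

**Lemma 15.** *For $S_1$ we have $\kappa(S_1)=O(\log n)$, and for all $m\ge2$,*
$$\Pr[\kappa(R_k)\ge2m]\le2\,(2k)^m\,2^{-\binom{m-1}2}.$$

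**Proof:** Any $2m$ points in convex position contain an $m$-cup or an $m$-cap. These are sequences of $m$ points, ordered from left to right, whose consecutive slopes increase or decrease respectively.

For three points $p,p',p''$ in left-to-right order, the lowest common ancestors of $p,p'$ and of $p',p''$ are distinct ancestors of $p'$. By construction, the pair with the higher ancestor has the larger slope.

Along a cup $p_1,\dots,p_m$ these heights therefore strictly increase. Hence $m\le H+1$, and the ancestor of $p_i,p_{i+1}$ has height at most $H-(m-1-i)$. Given $p_i$, this leaves at most $2^{H-(m-1-i)}$ choices for $p_{i+1}$. So there are at most $(2n)^m2^{-\binom{m-1}2}$ cups with $m$ points. Reading from right to left gives the same bounds for caps. Each cup or cap lies in $R_k$ with probability at most $(k/n)^m$. $\Box$

**Lemma 16.** *Let $n$ be large and $s\ge\log n$. For each of $S_1$ and $S_2$, the following hold together with probability at least $1-2e^{-2s}$:*

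*(i) $L_k\le24sn$ for all $k$;*

*(ii) $T_k=O(n)$ and $L_k=O(n)$ for all $k\ge s^8$.*

**Proof:** A configuration with $\ell$ conflicts belongs to $\Pi^0(R_k)$ with probability at most $e^{-k\ell/n}$. There are at most $n^3$ configurations and $n$ values of $k$. So, except with probability $n^4e^{-6s}\le e^{-2s}$,
$$\ell(\sigma)\le6sn/k\qquad\text{for all $k$ and all }\sigma\in\Pi^0(R_k). \tag{2}$$
This gives (i). By Lemmas 14 and 15, a point defines $O(\log^2n)=O(s^2)$ configurations of any $\Pi^0(R)$. So (2) also gives $T_k=O(s^3n/k)$, which is $O(n)$ for $k\ge s^8$.

Fix $k\ge s^8$ and put $F(R)=\sum_{\sigma\in\Pi^0(R)}\min\{\ell(\sigma),\,6sn/k\}$. Then $\mathbb E[F(R_k)]\le\mathbb E[L_k]=O(n)$. Exchanging one point of $R$ for another creates and destroys $O(s^2)$ configurations, so it changes $F$ by $O(s^3n/k)$.

The same bound holds for the increments of the Doob martingale of $F(R_k)$ that reveals $x_1,\dots,x_k$. To see this, couple two possible values of the next point by transposing them in the permutation. The Azuma–Hoeffding inequality now gives
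$$\Pr\big[F(R_k)\ge\mathbb E[F(R_k)]+n\big]\le\exp(-\Omega(k/s^6))\le e^{-3s}.$$
Summed over $k$, this is at most $e^{-2s}$. Under (2) we have $L_k=F(R_k)$, which proves (ii). $\Box$

**Proof of Theorem 13:** (i) Choose a constant $m$ for which the bound of Lemma 15 with $k=2m$ is at most $1/2$. Then, with probability at least $1/2$, the set $R_{2m}$ contains a quadruple that is not in convex position. So the fraction of such quadruples in $S_1$ is at least $1/\big(2\binom{2m}4\big)$.

Next apply Lemma 15 with $k=\min\{n,\lfloor s^8\rfloor\}$ and $m=\lceil4\sqrt s\rceil$. Except with probability $e^{-2s}$, we get $\kappa(R_k)=O(\sqrt s)$ for this $k$, and hence for every smaller $k$. Together with Lemmas 14 and 16, this shows that except with probability $3e^{-2s}$,
$$\max_kT_k\le M:=C_1n\sqrt s,\qquad\sum_k\frac{3L_k}k\le\sum_{k<s^8}\frac{72sn}k+O(n\log n)\le\mu:=C_1ns\log s ,$$
where $C_1$ is a constant.

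Apply Lemma 4 with $\theta=\frac14\log s$ and $\lambda=3sM/\theta$. Since $e^\theta\mu/M=s^{3/4}\log s\le s$ for large $s$, its bound is at most $e^{-2s}$. Hence
$$\Pr\big[T\ge12C_1ns^{3/2}/\log s\big]\le4e^{-2s}\le e^{-s}.$$

(ii) By Lemma 14 we always have $T_k\le M$ for some $M=O(n)$, and $L_k=O(n\log 2k)$. Use the latter bound for $k<s^8$, and Lemma 16 for larger $k$. Except with probability $2e^{-2s}$, we get
$$\sum_k\frac{3L_k}k=O(n\log^2s+n\log n)\le\mu$$
for some $\mu=O(ns)$. Lemma 4 with $\theta=1$ and $\lambda=e\mu+2sM=O(ns)$ gives $\Pr[T\ge\lambda]\le3e^{-2s}\le e^{-s}$. $\Box$

Fix $\gamma>0$, and consider the least bound that the conflict-graph convex hull algorithm meets with probability $1-n^{-\gamma}$ on a given input. By Corollary 10 and Theorem 13, its minimum over all $n$-point inputs in general position in $\mathbb R^3$ is
$$\Theta\!\left(\frac{n\log^{3/2}n}{\log\log n}\right).$$
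For $d\ge4$ we have proved only the lower bound, and we do not know the right exponent.

## Appendix

**Proof of Lemma 4.** Reveal the points in the order $x_n,x_{n-1},\dots,x_1$. Once $x_n,\dots,x_{k+1}$ are known, so are $R_k$ and $L_k$, and $x_k$ is uniform in $R_k$. A configuration of $\Pi^0(R_k)$ is counted in $T_k$ only if $x_k$ is one of its at most three defining points. So the conditional expectation of $T_k$ is at most $\mu_k:=3L_k/k$.

Let $Y_k=\min\{T_k,M\}/M$, which lies in $[0,1]$. By convexity, $e^{\theta Y_k}\le1+(e^\theta-1)Y_k$. The conditional expectation of $e^{\theta Y_k}$ is therefore at most $\exp(e^\theta\mu_k/M)$. Taking conditional expectations one step at a time gives
$$\mathbb E\Big[\exp\sum_k\big(\theta Y_k-e^\theta\mu_k/M\big)\Big]\le1 .$$
On the event in the lemma, the exponent is at least $(\theta\lambda-e^\theta\mu)/M$. Markov's inequality completes the proof. $\Box$

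**Uniform points are evenly spread.** Divide the unit square into a grid with $\lceil10n^{1/4}\rceil$ cells on each side. Each of the $O(\sqrt n)$ cells receives $\Theta(\sqrt n)$ points in expectation. By the Chernoff bound, with probability $1-o(1)$ every cell receives at least half of its expectation. The cells contained in a disc of radius $\rho\ge n^{-1/4}$ inside the square cover the concentric disc of radius $0.85\rho$, whose area exceeds $2\rho^2$. So the disc contains at least $\rho^2n$ points.
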